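# Exact distortion of LDGM codes for general memoryless sources at large degree or large field size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Martinian and Wainwright bounded from above the rate-distortion function of check-regular low-density generator matrix (LDGM) codes for the binary symmetric source. We determine the exact limiting distortion of this ensemble, with random offsets and optimal encoding, over any finite field. The source may be any memoryless source whose distortion differences are sub-Gaussian, such as a finite source, or a Gaussian source under squared error. The result holds for check degree $k\ge3$ and field size $q$ once $k\log q$ exceeds a constant depending on the source, the distortion measure and the rate. It thus covers large degrees over every field, and degree three over large fields. The formula is a one-dimensional maximum involving a tree recursion that converges exponentially fast. For a fixed field, we deduce the asymptotic loss relative to a random codebook as $k\to\infty$, including its constant.

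## I. Introduction

An LDGM code reconstructs each source letter from a bounded number $k$ of stored symbols. This makes decompression cheap and local, but it costs distortion. A basic problem in the theory of sparse-graph quantizers is to find that cost.

For the binary symmetric source, Martinian and Wainwright [1] bounded the cost from above by the second moment method, and noted that their bound is not sharp. Lower bounds were given in [2], [3]. Sun et al. [4] showed that LDGM codes with a multilevel mapping approach the Shannon bound for general discrete sources. Ciliberti and Mézard [5] computed the binary symmetric distortion by the non-rigorous one-step cavity method, which is expected to fail at fixed degree and low rate [6]. Recently, the Mézard–Parisi formula was proved for diluted Ising models of even arity [7], [8], matching the interpolation bounds of [9], [10]. It expresses the distortion of binary codes of even degree, at every rate, as the zero-temperature limit of an optimization over hierarchical laws of unbounded depth. It does not identify the optimal depth or law. For general interactions on larger alphabets, one of the two inequalities is known [11]. Explicit one-step formulas have been proved for some discrete problems of large degree, such as independent sets [12], by second moment calculations for an auxiliary finite spin system.

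In Section II we replace the bound of [1, Theorem 1] by an equality when $k\ge 3$ and $k\log q$ is large, and extend it to general sources and distortion measures. The source need not be discrete or symmetric, $k$ may be odd, and the formula involves no optimization over distributions. The proof counts locally optimal codewords, and shows that the count is sharp by using the spectral gap of the coset graph. Section III treats fixed degree over large fields, and Section IV states what remains open.

The proof borrows several tools: Gallager's $\rho$-bound [13], planting and peeling to a rigid core [14], the exchange argument of disagreement percolation [15], and the sequential cavity method [16]. The spectrum of the coset graph was applied to coding and covering bounds in [17], [18].

**Notation:** Logarithms are natural and $[m]=\{1,\dots,m\}$. The Hamming weight of $z$ is $|z|$, and $e_j$ is the $j$th unit vector. The terms $o(1)$ and "with high probability" (w.h.p.) refer to the block length $n\to\infty$, unless stated otherwise.

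## II. Exact distortion of standard LDGM constructions

We first define the ensemble, then state the formula and prove it.

### A. Check-regular ensemble and lossy compression

Let $F$ be the field with $q$ elements. The source letters $s_1,\dots,s_n$ are independent copies of a random variable $S$. Reproducing $s$ by $a\in F$ costs $d(s,a)$, where $\mathbb E|d(S,a)|<\infty$. Any other reproduction alphabet is handled by mapping $F$ into it. Put
$$\omega(s)=\max_a d(s,a)-\min_a d(s,a),\qquad \omega_j=\omega(s_j).$$

The code has $m$ information symbols and $n$ checks, with $(m/n)\log q\to R$. Each check has $k$ sockets. Independently, each socket receives a uniform index in $[m]$ and a uniform nonzero coefficient. The entry $G_{ij}$ of the generator matrix is the sum of the coefficients of the sockets of check $j$ that have index $i$. The codewords are $u+zG$, $z\in F^m$, where the offset $u\in F^n$ is uniform. The optimal encoder attains total distortion
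$$H_*(u)=\min_z H(u+zG),\qquad H(x)=\sum_j d(s_j,x_j).$$
For $q=2$ and the binary symmetric source with Hamming distortion, the offset is absorbed by the source, and this is the ensemble of [1]. (The $O(1)$ expected checks with a repeated index do not affect the limit.) We write
$$\alpha=\frac{\log q}{R},\qquad N=k\alpha ,$$
so that $N$ is the mean degree of an information symbol.

**Lemma 1.** *Let $\theta(z)=1-\frac{q|z|}{(q-1)m}$. The entries of $zG$ are i.i.d. with law $\theta^k\mathbf 1_0+(1-\theta^k)\mathrm{Unif}(F)$, where $\mathbf 1_0$ is the point mass at zero.*

*Proof:* One socket contributes the law $\theta\mathbf 1_0+(1-\theta)\mathrm{Unif}(F)$. The parameter $\theta$, which may be negative, multiplies under convolution. ∎

The benchmark is a codebook with independent uniform letters. Define
$$W_y(a|s)=\frac{e^{-yd(s,a)}}{\sum_{a'} e^{-yd(s,a')}},\qquad \Lambda(y)=\mathbb E\log\frac1q\sum_a e^{-yd(S,a)} .$$
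For $X\sim W_y(\cdot|S)$, let $I(y)=\mathbb E\log\big(qW_y(X|S)\big)=y\Lambda'(y)-\Lambda(y)$. We consider rates $0<R<I(\infty)$ and define $y_0$ by $I(y_0)=R$. The random codebook has distortion
$$D_\infty(R)=\max_{y>0}\frac{-R-\Lambda(y)}{y}=-\Lambda'(y_0).\tag{1}$$
This is Shannon's distortion-rate function when the uniform law on $F$ induces an optimal reproduction distribution.

### B. Theoretical results

All constants will depend only on a number $K\ge 1$ such that
$$R\ge 1/K,\qquad \mathbb E\exp\big((y_0\,\omega(S)/K)^2\big)\le2.\tag{2}$$
Such a $K$ exists whenever $\omega(S)$ is sub-Gaussian.

For $r\ge1$ and $t\in[0,1]$, generate a finite random tree code as follows.

- The root is a *free* symbol of depth $0$.
- Each free symbol has a Poisson($N$) number of child checks. Each of these has $k-1$ child symbols, one level deeper.
- A non-root symbol of depth less than $r$ is free with probability $t$. All other non-root symbols are pinned to $0$ and have no children.
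- Each check has its own source letter, $k$ coefficients and uniform offset.

Let $h(a)$ be the least total distortion of this code when the root has value $a$. Define
$$\varepsilon_r(y)=\int_0^1\mathbb E\log\frac{\mathbb E_u\sum_a e^{-yh(a)}}{\mathbb E_u\max_a e^{-yh(a)}}\,dt,\tag{3}$$
where $\mathbb E_u$ averages over the offsets only.

**Theorem 1.** *For each $K$ there are $c>0$ and $N_0$ with the following property. Suppose that (2) holds, $k\ge3$ and $N\ge N_0$. Let $J=\{y:|y/y_0-1|\le1/N\}$.*

*(a) For $y\in J$, the limit $\varepsilon(y)=\lim_r\varepsilon_r(y)$ exists, and*
$$|\varepsilon(y)-\varepsilon_r(y)|\le2q\,e^{-cN(r+1)},\qquad e^{-N}\log q\le\varepsilon(y)\le e^{-cN}.$$

*(b) The distortion $H_*/n$ converges, in probability and in mean, to*
$$D_{k,q}(R)=\max_{y\in J}\frac{\varepsilon(y)/\alpha-R-\Lambda(y)}{y}.\tag{4}$$

For a given $K$, the condition $N\ge N_0$ excludes only finitely many pairs $(k,q)$, because (2) bounds $R$ from above. Comparing (1) with (4) gives
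$$Re^{-N}\le y_0\big(D_{k,q}(R)-D_\infty(R)\big)\le 2e^{-cN}.\tag{5}$$

To interpret (3), note that $h$ is computed by the min-sum algorithm. The law of $h-\min h$, with the offsets weighted by $e^{-y\min h}$, is determined by the corresponding laws at the children. This is the survey propagation recursion, here with real vector-valued fields.

For a fixed field, the first term $\varepsilon_1$ dominates. Let $X\sim W_{y_0}(\cdot|S)$, let $g$ be uniform on $F\setminus\{0\}$, and put
$$\Delta=d(S,X+g)-d(S,X),\qquad B=\mathbb Ee^{-y_0\Delta/2}<1,\qquad \sigma^2=\mathbb E\big[\Delta^2e^{-y_0\Delta/2}\big].$$
If the support of $\Delta$ generates a lattice $\Delta_0\mathbb Z$, set $\kappa=\frac{\Delta_0}{2}\coth\frac{y_0\Delta_0}{4}$. Otherwise set $\kappa=2/y_0$.

**Corollary 1.** *Fix $q$, the source, $d$ and $R\in(0,I(\infty))$, with $\omega(S)$ sub-Gaussian. As $k\to\infty$,*
$$D_{k,q}(R)-D_\infty(R)\sim\frac{(q-1)\kappa}{\alpha y_0}\cdot\frac{e^{-N(1-B)}}{\sqrt{2\pi N\sigma^2}}.$$

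For example, take a standard Gaussian source, squared error, $q=2$ and reproduction points $\pm b$. Then $\kappa=2/y_0$, $B=\mathbb E\operatorname{sech}(2by_0S)$ and $\sigma^2=16b^2\,\mathbb E[S^2\operatorname{sech}(2by_0S)]$. For the binary symmetric source the exponent agrees with [5], although the prefactor stated there is of order $k^{1/2}$.

### C. Proof of Theorem 1

Replacing $d$ by $y_0(d-\min_ad)$, we may assume that $y_0=1$ and $0\le d\le\omega$. Positive constants $c,C$ depend only on $K$ and may change from line to line. We take $N$ large in terms of $K$, and then $n$ large. Throughout, $y\in J$.

The definitions and (2) give
$$e^{-2\omega}\le qW_y\le e^{2\omega},\qquad \mathbb Ee^{t\omega}\le e^{C(t+t^2)}\quad(t\ge0),$$
as well as $R\le C$, $\alpha>1$, $k<N$ and $\log q\le NR/3$.

We also have $c\le\Lambda''\le C$ on $J$. Indeed, $\Lambda''(y)=\mathbb E\operatorname{Var}_{W_y}d\le\mathbb E\omega^2$. In the identity $R=\int_0^1t\Lambda''(t)\,dt$, letters with $\omega$ above a large constant contribute at most $R/2$. For the other letters, $W_t/W_y$ is bounded, and so is the ratio of the variances. This gives the lower bound. In particular, $|I(y)-R|\le C|y-1|$.

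We use the parameters
$$\delta=e^{-c_0N},\qquad L=\sqrt N,\qquad\gamma=N^{-4}.$$
A constant $\beta$ is fixed in Lemma 3. Then $c_0$ is chosen small compared with the constants $c$ in (8) and Lemma 6, which do not depend on it. Finally $N_0$ is chosen. A check is *light* if $\omega_j\le L$, and *heavy* otherwise.

#### 1) The graph

For $T\subset[m]$, let $b_j(T)$ be the number of sockets of check $j$ with index in $T$. Put
$$\partial T=\{j:b_j(T)\ge1\},\qquad \operatorname{ex}(T)=\sum_j(b_j(T)-1)_+ .$$
A set $\Gamma$ is *sparse* if $\operatorname{ex}(T)\le2|T|$ for all $T\subset\Gamma$. Two symbols are adjacent if they share a check. Components and distances refer to this adjacency.

**Lemma 2.** *For $\ell\le2\delta m$, the expected number of connected $\ell$-sets containing a given symbol is at most $(eN)^{2\ell}$. Moreover, w.h.p.:*

*(a) every set of size at most $2\delta m$ is sparse;*

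*(b) every nonzero $w\in F^n$ with $Gw=0$ has $|w|\ge\gamma n$;*

*(c) $|\partial U|\le2N\sqrt\delta\,n$ whenever $|U|\le\delta m$.*

*Proof:* Let $|T|=\ell$ and $t=m/(N^2\ell)\ge1$. Since $b_j(T)$ is binomial and $kt\ell/m\le 1$, we have $\mathbb Et^{(b_j-1)_+}\le1+(k\ell/m)^2t\le e^{\ell/n}$. Hence
$$\mathbb P(\operatorname{ex}(T)\ge p)\le e^\ell(N^2\ell/m)^p .$$
A connected set has $\operatorname{ex}(T)\ge\ell-1$, and multiplying by $\binom{m-1}{\ell-1}$ gives the first claim. Taking $p=2\ell$ bounds the failure probability of (a) by $\sum_{\ell\le2\delta m}(e^2N^4\ell/m)^\ell=o(1)$.

If $\ell$ checks form the support of a vector $w$ with $Gw=0$, no index occurs exactly once among their sockets. At least half of these sockets then repeat an earlier index. For $\ell\le\gamma n$, this has probability at most $2^{k\ell}(k\ell/m)^{k\ell/2}\le(5N\ell/n)^{3\ell/2}$. The union bound $\sum_{\ell\le\gamma n}[e(5N)^{3/2}(\ell/n)^{1/2}]^\ell=o(1)$ proves (b).

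The average squared degree tends to $N^2+N$ in probability, so (c) follows from Cauchy–Schwarz. ∎

#### 2) Competitors of a planted word

An *instance* consists of the indices, coefficients and source letters. Given an instance, let $P$ be the law on $F^n$ with independent coordinates $x_j\sim W_j:=W_y(\cdot|s_j)$. Thus $P(x)\propto e^{-yH(x)}$. Call $z$ a *competitor* of $x$ if $H(x+zG)\le H(x)$, and call $z$ *far* if $|\theta(z)|^k\le\beta$.

For light $j$ put $A_j(x,a)=W_j(x_j+a)/W_j(x_j)-1$, and for heavy $j$ put $A_j=0$. Define
$$Q(x,x')=\sum_jQ_j,\qquad Q_j=\frac1q\sum_aA_j(x,a)A_j(x',a).$$
Then $|Q_j|\le e^{4L}$, and $Q_j$ has mean zero under $P\otimes P$.

**Lemma 3.** *Let $\mathcal B'$ be the set of $x$ having a far competitor $z$ with $Q(x,x+zG)>\delta^{1/7}n$. For a suitable $\beta=\beta(K)\in(0,1/2)$ and $|y-1|\le\sqrt\delta$, we have $\mathbb EP(\mathcal B')\le e^{-2\delta m}$.*

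*Proof:* Let $\lambda=\delta^{1/6}$ and $\iota(x)=\sum_j\log(qW_j(x_j))$. The summands are i.i.d., have mean $I(y)$, and are bounded in absolute value by $2\omega_j$. By Chernoff's bound, $\iota(x)\ge n(R-\lambda^2)$ except with probability $e^{-c\lambda^4n}$.

For a competitor, $x'=x+zG$ satisfies $\iota(x')\ge\iota(x)$. So the remaining probability is at most
$$e^{-n(R-\lambda^2+\lambda\delta^{1/7})}\sum_{z\text{ far}}\Big(\mathbb E\big[qW_1(x_1')e^{\lambda Q_1}\big]\Big)^n .$$
If $x_1'$ were uniform and independent of $x_1$, the factor $qW_1(x_1')$ would turn it into an independent sample of $W_1$. By Lemma 1, the inner expectation is therefore at most $1+\lambda^2e^{8L}+C_1|\theta|^k$, with $C_1=C_1(K)$.

The number of $z$ with a given value of $\theta$ is at most $q^me^{-m\Theta(\theta)}$, where $\Theta$ is the binary divergence of $1-|z|/m$ from $1/q$. We have $\Theta(0)=\Theta'(0)=0$ and $\Theta''(\theta)=(q-1)/[(1+(q-1)\theta)(1-\theta)]$. Thus
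$$\Theta(\theta)\ge\theta^2\int_0^{1/2}\frac{(q-1)\,dt}{4(1+(q-1)t)}\ge\frac{\theta^2\log q}{8}.$$
Since $k\ge3$, a far $z$ has $|\theta|^k\le\beta^{1/3}\theta^2$. Choose $\beta$ so that $C_1\beta^{1/3}\le1/(16K)$. Then $\sum_{z\text{ far}}e^{C_1n|\theta|^k}\le(m+1)q^m$. The remaining probability is at most
$$\exp\big(-n[\lambda\delta^{1/7}-\lambda^2(1+e^{8L})]+o(n)\big).$$
Both this and $e^{-c\lambda^4n}$ are below $e^{-3\delta n}$. ∎

For the other competitors we need an estimate for one check. Let $g$ be a sum of $b\ge1$ independent uniform nonzero elements. Put $\vartheta=(1-q)^{-b}$ and $W=W_y(X|S)$, with $X\sim W_y(\cdot|S)$. As in Lemma 1,
$$Y_b:=\mathbb E_g\,e^{-y[d(S,X+g)-d(S,X)]}=\frac{1-\vartheta+\vartheta qW}{qW}.$$
We have $|\log Y_b|\le2\omega$, $\mathbb EY_b=1$ and $1\le\mathbb E[qW]\le C$. The inequality $\log(1+t)\le t$ now gives
$$\mathbb E\log Y_b\le\min\{0,\,-I(y)+C\max(\vartheta,0)\}.\tag{6}$$
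Also, any $Y$ with $|\log Y|\le2\omega$ satisfies
$$\mathbb EY^\rho\le1+\rho\,\mathbb E\log Y+C\rho^2\qquad(0<\rho\le1).\tag{7}$$

If $q=2$ and $k$ is even, complementing $z$ does not change $zG$, and we put $\|z\|=\min(|z|,m-|z|)$. In all other cases, $\|z\|=|z|$.

**Lemma 4.** *For $\eta\in\{\delta,\delta^2\}$, let $\mathcal B_\eta$ be the set of $x$ having a competitor $z$ that is not far and has $\|z\|>\eta m$. Then $\mathbb EP(\mathcal B_\eta)\le e^{-2\eta m}$.*

*Proof:* First consider $\theta(z)>0$, and fix the support $T$, of size $wm$. Then $(1-w)^k>\beta$. Condition on everything but the coefficients. By the union and Chernoff bounds, a competitor with support $T$ exists with probability at most $q^{wm}\prod_jY_{b_j(T)}$. Here $Y_0=1$, and the $j$th factor is evaluated at $(s_j,x_j)$. The $\rho$th power of this expression is also an upper bound.

Let $M=-\mathbb E\log Y_{b_1(T)}$. We claim that $M\ge wR+ckw$.

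- If $k\ge4/\beta$, retain only the case $b_1(T)=1$ in (6). This gives $M\ge\frac34\beta kwR$, which suffices.
- If $k<4/\beta$, then $q$ is large because $N$ is. Also $\mathbb P(b_1(T)\ge1)\ge1-(1-w)^2\ge(1+\beta)w$. So (6) gives $M\ge(1+\beta/2)wR$, which suffices because $k$ is bounded.

Since $\mathbb P(b_1(T)\ge1)\le kw$, estimate (7) with a small constant $\rho$ bounds the probability for $T$ by
$$q^{\rho wm}\exp\big(n(-\rho M+C\rho^2kw)\big)\le e^{-cNwm}.\tag{8}$$
There are at most $(e/\delta^2)^{wm}$ supports of this size. For small $c_0$, the sum over $w>\eta$ is at most $e^{-3\eta m}$.

If $\theta(z)<0$ and $z$ is not far, then $(q-1)^k<1/\beta$. Hence $q=2$ and $k$ is large. For even $k$, complementation reduces to the first case. For odd $k$, such vectors have $m-|z|\le Cm/k$, so there are at most $e^{Cm(\log k)/k}$ of them. Each entry of $zG$ is nonzero with probability at least $1/2$. By (6) and (7), each such $z$ is a competitor with probability at most $((1+\mathbb EY_1^\rho)/2)^n\le e^{-cn}$, and a union bound finishes the proof. ∎

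#### 3) Local optimality and weak sets

To break ties, attach to $x$ an independent uniform $v\in F^m$. We keep the notation $P$ for the law of the *configuration* $\xi=(x,v)$. A vector $z$ acts by $\xi\cdot z=(x+zG,v+z)$. Order configurations by $H(x)$ and then lexicographically by $v$, using any fixed order on $F$. Each orbit is totally ordered. We say that $z$ *improves* $\xi$ if $\xi\cdot z$ precedes $\xi$.

For $V\subset[m]$, let $\mathcal L(V)$ be the event that no $z$ supported in $V$ with $|z|\le2\delta m$ improves $\xi$. This event does not depend on $y$. Write $\Pi(V)=P(\mathcal L(V))$.

Fix a set $U$, a symbol $i$ and $a\ne0$. Consider a socket with index $i$ and coefficient $g$ in check $j$. Its *score* is $d(s_j,x_j+ga)-d(s_j,x_j)$ if $j$ is light and has no other socket with index in $U\cup\{i\}$. Otherwise its score is $-\omega_j$. The *margin* $M_i(x,U)$ is the minimum, over $a\ne0$, of the total score of the sockets with index $i$.

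The margin is nonincreasing in $U$. For $i\notin U$, it does not depend on the coordinates of $x$ in $\partial U$.

**Lemma 5.** *Assume Lemma 2(a), and suppose $M_i(x,U)>6L$ for all $i\notin U$. If $|z|\le2\delta m$ and $z$ improves $\xi$, then so does its restriction $z_U$. This remains true after deleting any checks of $\partial U$. Consequently,*
$$\xi\in\mathcal L(V)\iff\xi\in\mathcal L(V\cap\Gamma)\text{ for every component }\Gamma\text{ of }U.\tag{9}$$

*Proof:* Suppose $T=\operatorname{supp}z\setminus U$ is nonempty. Score the sockets of each $i\in T$ using $a=z_i$. The contribution of $j\in\partial T$ to $H(x+zG)-H(x+z_UG)$ is at least the total score of its sockets in $T$, minus $3L(b_j(T)-1)$. There are three cases.

- If $j$ is heavy or lies in $\partial U$, each score is $-\omega_j$. The contribution is at least $-\omega_j$, even if $j$ is deleted.
- Otherwise, if $b_j(T)=1$, the contribution equals the score.
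- In the remaining case, the contribution is at least $-L$ and each score is at most $L$. We use $b+1\le3(b-1)$ for $b\ge2$.

Summing gives $H(x+zG)-H(x+z_UG)>6L|T|-3L\operatorname{ex}(T)\ge0$.

Distinct components of $U$ have disjoint sets of checks, so their changes in $H$ add. If $z_U$ improves $\xi$, either one of these changes is negative, or all vanish. In the latter case, the restriction to the component containing the first nonzero coordinate of $z_U$ improves $\xi$. This proves (9). ∎

For a pair $(x,x')$, start from $U=\emptyset$ and repeatedly add a symbol $i\notin U$ with $\min\{M_i(x,U),M_i(x',U)\}\le8L$. By monotonicity, the final set $U(x,x')$ is the smallest set outside which all margins of both words exceed $8L$.

Call $T$ *weak* if
$$\sum_{i\in T}\min\{M_i(x,T),M_i(x',T)\}\le8L|T|,$$
and let $p(T)=(P\otimes P)(T\text{ is weak})$. Weakness depends only on the coordinates in $\partial T$. Every initial segment of the above process is weak, as is every component of $U(x,x')$. The support $T$ of any competitor $z$ of $x$ is also weak, since $\sum_{i\in T}M_i(x,T)\le H(x+zG)-H(x)$.

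Let $\mathcal F_\Gamma$ record which checks have $b_j(\Gamma)\ge2$, together with their indices. It determines whether $\Gamma$ is connected and whether it is sparse. Put
$$\chi(\Gamma)=\min\{1,\,4p(\Gamma)/\Pi(\Gamma)^2\}.$$

**Lemma 6.** *Let $T\subset\Gamma$ and $|\Gamma|\le2\delta m$. On the event that $\Gamma$ is sparse,*
$$\mathbb E[p(T)\mid\mathcal F_\Gamma]\le e^{-cN|T|},\qquad\mathbb E[\chi(\Gamma)\mid\mathcal F_\Gamma]\le e^{-cN|\Gamma|}.$$

*Proof:* Let $t=|T|$. For each $i\in T$, fix which of $x,x'$ is used; there are $2^t$ choices. Condition on everything but the coefficients. A union bound over the values $a$ and Chernoff's bound give probability at most $(q^te^{8yLt}\prod_j\tilde Y_j)^\rho$. Here $\tilde Y_j$ is $Y_1$, evaluated at check $j$, if $j$ is light and $b_j(T)=1$. Otherwise $\tilde Y_j=e^{yb_j(T)\omega_j}$.

We average over the checks, which are independent given $\mathcal F_\Gamma$. Given $b_j(T)=1$, estimate (6) and the tail of $\omega$ show that $\mathbb E\log\tilde Y_j\le-0.9R$. So $\mathbb E\tilde Y_j^\rho\le1-0.8\rho R$ for small $\rho$.

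At least $n-4\delta m$ checks are not recorded by $\mathcal F_\Gamma$. Each has $b_j(T)=1$ with conditional probability at least $(kt/m)(1-2\delta)^{k-1}$. Together they contribute at most $e^{-0.7\rho RNt}$.

Recorded checks with $b_j(T)\le1$ contribute at most $1$. The others satisfy $\sum b_j(T)\le4t$ and $\sum b_j(T)^2\le4kt$, so they contribute at most $e^{C(1+\rho^2N)t}$.

Since $\log q\le NR/3$, the resulting bound is
$$\exp\big(t[-\rho RN/3+C\rho^2N+CL]\big).$$
A small constant $\rho$ proves the first claim.

For the second claim, let $\ell=|\Gamma|$, let $\zeta>0$ be a small constant, and put $\bar p=\sum_{T\subset\Gamma,\,|T|>\zeta\ell}p(T)$. If $\bar p\le1/2$, then with $P$-probability at least $1/2$ the best $z$ supported in $\Gamma$ has $|z|\le\zeta\ell$. Applying this $z$ maps into $\mathcal L(\Gamma)$ and does not decrease probability. Each image has at most $2^\ell q^{\zeta\ell}$ such preimages, so $\Pi(\Gamma)\ge2^{-\ell-1}q^{-\zeta\ell}$. In all cases, therefore,
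$$\chi(\Gamma)\le2\bar p+4^{\ell+2}q^{2\zeta\ell}p(\Gamma).$$
Now use the first claim and $\log q\le CN$. ∎

If $|U(x,x')|>\delta m$, the first $\lfloor\delta m\rfloor+1$ added symbols form a weak set. Lemma 6, a union bound and Markov's inequality show that w.h.p.
$$(P\otimes P)(|U(x,x')|>\delta m)\le e^{-\delta m}.\tag{10}$$

Call an instance *typical* if Lemma 2(a)–(c) and (10) hold, $P(\mathcal B_\eta)\le e^{-\eta m}$ for both values of $\eta$, and, when $|y-1|\le\sqrt\delta$, also $P(\mathcal B')\le e^{-\delta m}$. For each fixed $y$, the instance is typical w.h.p.

#### 4) The probability of local optimality

Let $\mathcal L^\Gamma(V)$ be the event $\mathcal L(V\setminus\Gamma)$ for the instance in which the symbols $\Gamma$ and the checks $\partial\Gamma$ are deleted. For $i\in V$, put $\Pi_i(V)=\Pi(V)/\Pi(V\setminus i)$.

**Lemma 7.** *In a typical instance, for all $V$, $i\in V$ and $|\Gamma|\le\delta m$,*
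$$\Pi(V)\ge e^{-CN\delta^2m},\qquad\frac1{2q}\le\Pi_i(V)\le1,\qquad P(\mathcal L^\Gamma(V))\,\Pi(\Gamma)\le2\Pi(V).$$

*Proof:* Let $\Phi(\xi)$ be the best $\xi\cdot z$ with $z$ supported in $V$ and $|z|\le3\delta m$. None of these $z$ is far. If $x\notin\mathcal B_\eta$, the best one therefore has $|z|\le\eta m$, and so $\Phi(\xi)\in\mathcal L(V)$. The map $\Phi$ does not decrease probability.

With $\eta=\delta^2$, each image has at most $(eq/\delta^2)^{\delta^2m}$ preimages outside $\mathcal B_{\delta^2}$. This gives the first bound. In particular, $P(\mathcal B_\delta)\le\Pi(V)$.

Two configurations outside $\mathcal B_\delta$ with the same image differ by some $z$ supported in $V$ with $|z|\le2\delta m$. If both lie in $\mathcal L(V\setminus i)$ and have the same $v_i$, then $z=0$, since otherwise one would improve the other. Hence $\Pi(V\setminus i)\le q\Pi(V)+P(\mathcal B_\delta)$.

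If both lie in $\mathcal L^\Gamma(V)\cap\mathcal L(\Gamma)$, the first event forces $z$ to vanish off $\Gamma$, and the second then forces $z=0$. These two events involve disjoint coordinates, so they are independent. Hence $P(\mathcal L^\Gamma(V))\Pi(\Gamma)\le\Pi(V)+P(\mathcal B_\delta)$. ∎

The first bound shows that $e^{-\delta m}=o(\Pi([m])^2)$. The events $\mathcal B_\delta$, $\mathcal B'$ and the event in (10) thus stay negligible after conditioning on local optimality.

**Lemma 8.** *Theorem 1(a) holds, with $\varepsilon\le CN\delta^2$. The function $\varepsilon$ is continuously differentiable on $J$, and $-m^{-1}\log\Pi([m])\to\varepsilon(y)$ in probability.*

*Proof:* We start from the identity
$$\log\Pi([m])=\sum_{i=1}^m\log\Pi_i([i]).$$
Fix a typical instance and a symbol $i$. Let $V=[i]$, and let $V'$ consist of the symbols of $V$ within distance $r-1$ of $i$. Draw independently
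$$\xi\sim P(\,\cdot\mid\mathcal L(V\setminus i)),\qquad\xi'\sim P(\,\cdot\mid\mathcal L(V'\setminus i)).$$
Then $\Pi_i(V)$ and $\Pi_i(V')$ are the probabilities of the events $\xi\in\mathcal L(V)$ and $\xi'\in\mathcal L(V')$. Let $U=U(x,x')$. If $i\notin U$, both events hold by (9). Otherwise let $\Gamma$ be the component of $i$ in $U$.

*Small components.* If $|\Gamma|\le r$, then $\Gamma\cap V=\Gamma\cap V'$. Exchange $x$ with $x'$ on $\partial\Gamma$, and $v$ with $v'$ on $\Gamma$.

This leaves $U$ unchanged. For each symbol of $U$, either all or none of its checks are exchanged, so the same sequence of additions is valid. The final margins outside $U$ do not involve $\partial\Gamma$.

The exchange preserves $P\otimes P$ and, by (9), the conditioning. It is thus a measure-preserving involution that interchanges the two events. Small components contribute nothing to $\Pi_i(V)-\Pi_i(V')$.

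*Large components.* By (10), $|\Gamma|>\delta m$ has probability $o(1)$, uniformly in $i$. Now fix a connected set $\Gamma\ni i$ with $r<|\Gamma|\le\delta m$, and suppose it is the component. Then $\Gamma$ is weak.

Moreover $\xi\in\mathcal L^\Gamma(V\setminus i)$. Otherwise, Lemma 5 would give an improvement in the reduced instance supported in $(V\cap U)\setminus\Gamma$. It touches no check of $\partial\Gamma$, so it would improve $\xi$ itself. Likewise $\xi'\in\mathcal L^\Gamma(V'\setminus i)$.

These three events are independent under $P\otimes P$. By Lemma 7, the component equals $\Gamma$ with probability at most $\chi(\Gamma)$. Since both ratios are at least $1/(2q)$, we obtain
$$|\log\Pi_i(V)-\log\Pi_i(V')|\le o(1)+2q\sum_{\substack{\Gamma\ni i\text{ connected}\\ r<|\Gamma|\le\delta m}}\chi(\Gamma).\tag{11}$$
By Lemmas 2 and 6, the expectation of the right side, restricted to typical instances, is at most $2qe^{-cN(r+1)}+o(1)$.

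*The local term.* When $|V'|\le2\delta m$, each orbit of $F^{V'}$ has exactly one point in $\mathcal L(V')$. Therefore
$$\Pi(V')=q^{-|V'|}\,\frac{\mathbb E_u\exp\big(-y\min_{z\in F^{V'}}H(u+zG)\big)}{\mathbb E_ue^{-yH(u)}}.$$
This factors over the components of $V'$. Let $h(a)$ be the least distortion on the checks touching the component of $i$, given $z_i=a$. Then
$$\Pi_i(V')=\frac{\mathbb E_u\max_ae^{-yh(a)}}{q\,\mathbb E_ue^{-yh(0)}}.$$
The denominator equals $\mathbb E_u\sum_ae^{-yh(a)}$, because the offsets are uniform.

If $i/m\to t$, this component and its checks converge in total variation to the tree code in (3). Neighborhoods of two distinct symbols are asymptotically independent, and the logarithms are bounded. So the average of $-\log\Pi_i(V')$ over $i$ tends to $\varepsilon_r(y)$ in probability.

Together with (11), this shows that $(\varepsilon_r)$ is Cauchy with the stated rate, and that $-m^{-1}\log\Pi([m])\to\varepsilon$. Lemma 7 gives $\varepsilon\le CN\delta^2$. The logarithm in (3) is nonnegative and equals $\log q$ when the root has no checks, so $\varepsilon\ge e^{-N}\log q$.

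*Differentiability.* Up to a constant, the logarithm in (3) is a difference of two cumulant generating functions of variables in $[0,\sum_j\omega_j]$, the sum being over the tree. Hence $|\varepsilon_r''|\le\mathbb E(\sum_j\omega_j)^2\le C(2N^2)^{2r}\le N^{5r}$. For $g_r=\varepsilon_{r+1}-\varepsilon_r$, Taylor's formula with step $N^{-6r}$ gives
$$\sup_J|g_r'|\le2N^{6r}\sup_J|g_r|+N^{-6r}\sup_J|g_r''|.$$
This is summable in $r$, so the derivatives $\varepsilon_r'$ converge uniformly. ∎

#### 5) The lower bound on the distortion

Let $f(x)$ be the fraction of $v$ for which $(x,v)\in\mathcal L([m])$, and define
$$Z_y(u)=\sum_zf(u+zG)\,e^{-yH(u+zG)}.$$
The best point of every orbit is locally optimal. Among the configurations $\xi\cdot z$ with $|z|\le\delta m$, at most one is locally optimal. Averaging these two facts over $v$ gives
$$Z_y(u)\ge e^{-yH_*(u)},\qquad\sum_{\|z\|\le\delta m}f(x+zG)\le2.\tag{12}$$

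Also $\mathbb E_uZ_y=q^m\,\Pi([m])\,\mathbb E_ue^{-yH(u)}$. By Lemma 8 and the law of large numbers, in probability,
$$\frac1n\log\mathbb E_uZ_y\to\psi(y):=R+\Lambda(y)-\varepsilon(y)/\alpha.\tag{13}$$

Let $y_*$ be the smallest maximizer of $-\psi(y)/y$ on $J$, and let $D_*$ be the maximum. The function $-(R+\Lambda(y))/y$ has derivative $(R-I(y))/y^2$, so it is at most $D_\infty-c(y-1)^2$ on $J$. Since $0\le\varepsilon\le CN\delta^2$, we get $|y_*-1|\le\sqrt\delta/2$. Thus $y_*$ is interior, and
$$D_*=-\psi(y_*)/y_*=-\psi'(y_*).\tag{14}$$

For $D<D_*$, (12) and (13) give $\mathbb P_u(H_*\le nD)\le e^{y_*nD}\,\mathbb E_uZ_{y_*}\to0$ in probability. This is the lower bound.

#### 6) The upper bound on the distortion

Fix $y\in(1-\sqrt\delta,y_*)$ and a typical instance. All estimates below hold w.h.p. over the instance. Let $\nu$ be the probability distribution on $F^n$ proportional to $Z_y$. We show that $\nu$ changes little when one coordinate is changed, and deduce that it is spread over a constant fraction of $F^n$.

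Draw $u\sim\nu$. Given $u$, draw $z,z'$ independently with probabilities proportional to the terms of $Z_y(u)$. Put $x=u+zG$ and $x'=u+z'G$. Each of these words has law $\mu=P(\,\cdot\mid\mathcal L([m]))$. Write $\mathsf P$ and $\mathsf E$ for this experiment.

*The two samples are far apart.* By (12) and Jensen's inequality,
$$\mathsf P(\|z'-z\|\le\delta m)\le\frac{2\,\mathbb E_ue^{-yH_*}}{\mathbb E_uZ_y}\le\frac{2\,(\mathbb E_uZ_{y_*})^{y/y_*}}{\mathbb E_uZ_y}.$$
This tends to zero by (13), because $\psi(y)/y>\psi(y_*)/y_*$.

With probability $1-o(1)$, neither word lies in $\mathcal B_\delta\cup\mathcal B'$. Either $z'-z$ is a competitor of $x$, or $z-z'$ is a competitor of $x'$. Since $Q$ is symmetric, it follows that $Q(x,x')\le\delta^{1/7}n$ with probability $1-o(1)$. As $Q/n$ is bounded, conditional independence gives
$$\frac1{nq}\sum_{j,a}\mathsf E\Big[\big(\mathsf E[A_j(x,a)\mid u]\big)^2\Big]=\frac{\mathsf EQ(x,x')}{n}\le\delta^{1/7}+o(1).\tag{15}$$

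*Changing one coordinate.* Call $j$ *stable* for $x$ if $f(x+ae_j)=f(x)$ for all $a$. Changing $x_j$ changes each margin by at most $2L$. By Lemma 5, every $j\notin\partial U(x,x)$ is therefore stable.

The set $U(x,x)$ is contained in $U(x,\tilde x)$ for every $\tilde x$. By (10) and Lemmas 7 and 2(c), the $\mu$-expected fraction of unstable checks is at most $2N\sqrt\delta+o(1)$.

For light $j$ and $\nu(u)>0$, keep only those terms of $Z_y(u+ae_j)$ for which $j$ is stable for $u+zG$. This gives
$$\frac{\nu(u+ae_j)}{\nu(u)}\ge1+\mathsf E[A_j(x,a)\mid u]-e^{2L}\,\mathsf P(j\text{ unstable}\mid u).$$
The fraction of heavy checks is at most $2e^{-N/K^2}+o(1)$. Using (15), Cauchy–Schwarz and $\sqrt{st}\ge\min(s,t)$, we obtain
$$\begin{aligned}\frac1{nq}\sum_{j,a,u}\sqrt{\nu(u)\nu(u+ae_j)}&\ge1-\delta^{1/14}-2N\sqrt\delta\,e^{2L}-2e^{-N/K^2}-o(1)\\&\ge1-\gamma/2.\end{aligned}\tag{16}$$

*The spectral gap.* The left side of (16) is the quadratic form, at the unit vector $\sqrt\nu$, of the operator that resamples one uniformly chosen coordinate. The additive character indexed by $w\in F^n$ is an eigenvector with eigenvalue $1-|w|/n$.

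Since $\nu(u+zG)=\nu(u)$, the Fourier transform of $\sqrt\nu$ is supported on $\{w:Gw=0\}$. By Lemma 2(b), the left side of (16) is at most $1-\gamma+\gamma q^{-n}(\sum_u\sqrt{\nu(u)})^2$. Hence
$$q^{-n/2}\sum_u\sqrt{\nu(u)}\ge2^{-1/2}.\tag{17}$$

*Conclusion.* Fix $D>-\psi'(y)$ and let $\mathcal U=\{u:H_*(u)\le nD\}$. Recall that $f$ does not depend on $y$. For a small fixed $t>0$, (13) gives
$$\nu(\mathcal U^c)\le\mu(H>nD)\le e^{-tnD}\,\frac{\mathbb E_uZ_{y-t}}{\mathbb E_uZ_y}\to0 .$$
By Cauchy–Schwarz, the left side of (17) is at most $\sqrt{|\mathcal U|/q^n}+\sqrt{\nu(\mathcal U^c)}$. So a uniform offset satisfies $H_*\le nD$ with probability at least $1/2-o(1)$.

The variable $H_*$ is a function of $n$ independent checks, each including its letter and offset. Resampling check $j$ changes it by at most $\omega_j+\omega_j'$. The Efron–Stein inequality gives $\operatorname{Var}H_*\le Cn$, and therefore $\limsup\mathbb EH_*/n\le D$.

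Let $D\downarrow-\psi'(y)$ and then $y\uparrow y_*$. Continuity of $\psi'$ and (14) give $\limsup\mathbb EH_*/n\le D_*$. Together with the lower bound and the variance estimate, this proves Theorem 1. ∎

### D. Proof of Corollary 1

We keep the normalization $y_0=1$. In this subsection, asymptotic notation refers to $N\to\infty$. By (1) and (4),
$$\varepsilon(1)\le\alpha(D_{k,q}-D_\infty)\le\varepsilon(y_*)/y_*.\tag{18}$$

*Reduction to one symbol.* Use (11) with $r=1$. For a large constant $\ell_0$, sets of size above $\ell_0$ contribute at most $e^{-2N}$.

For sets of size $2\le\ell\le\ell_0$, we have $\Pi(\Gamma)\ge q^{-\ell}$, so $\chi(\Gamma)=O(p(\Gamma))$. Repeat the first part of Lemma 6 with Chernoff parameter $y/2$ and $\rho=1$. A check with one socket in $\Gamma$ now contributes the factor $B+o(1)$. The checks with several sockets in $\Gamma$ have at most $4\ell_0$ such sockets in total, and contribute $O(1)$. The bound becomes $e^{-\ell N(1-B)+o(N)}$. By Lemma 2, uniformly on $J$,
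$$|\varepsilon(y)-\varepsilon_1(y)|\le e^{-2N(1-B)+o(N)}.\tag{19}$$

Consider a single free symbol with Poisson($N$) checks. Let $p_e$ be the probability that some $a\ne0$ improves $\xi$, given the letters and coefficients. Then $\varepsilon_1=-\mathbb E\log(1-p_e)$ and $p_e\le1-1/q$. Thus $\varepsilon_1=\mathbb Ep_e+O(\mathbb Ep_e^2)$.

Let $B(s,a)=\sum_x\sqrt{W_y(x|s)W_y(x+a|s)}\in(0,1]$. Chernoff's bound gives $p_e\le\sum_{a\ne0}\prod_jB(s_j,g_ja)$, so
$$\mathbb Ep_e^2\le q^2\exp\big(-N(1-\mathbb E[B(S,g)^2])\big).$$
At $y=1$ we have $\mathbb E[B(S,g)^2]<\mathbb EB(S,g)=B$, since $W_1$ is not almost surely uniform. By continuity, $\mathbb Ep_e^2$ is exponentially smaller than $e^{-N(1-B)}$, uniformly on $J$.

*The error probability at $y=1$.* Let $\Sigma_a$ be the change in distortion caused by the value $a\neq0$. It has the law of a sum $\Sigma$ of Poisson($N$) copies of $\Delta$. Averaged over $a$, a tie is an improvement with probability $1/2$. So the union bound for $\mathbb Ep_e$ is
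$$(q-1)\big[\mathbb P(\Sigma<0)+\tfrac12\mathbb P(\Sigma=0)\big].\tag{20}$$

For distinct nonzero $a,a'$, Chernoff's bound gives $\mathbb P(\Sigma_a\le0,\Sigma_{a'}\le0)\le e^{-N(1-B_3)}$, where
$$B_3=\mathbb E\sum_x\big[W_1(x|S)\,W_1(x+ga|S)\,W_1(x+ga'|S)\big]^{1/3}.$$
The AM–GM inequality, applied to the three pairwise geometric means, gives $B_3<B$. By Bonferroni's inequality, (20) equals $\mathbb Ep_e$ up to an error exponentially smaller than $e^{-N(1-B)}$.

Tilt the law of $\Sigma$ by $e^{-\Sigma/2}$. The normalizing constant is $e^{-N(1-B)}$, and the tilted law is symmetric compound Poisson with variance $N\sigma^2$. The lattice and non-lattice local limit theorems [19], [20] give
$$\tilde{\mathbb E}\Big[e^{\Sigma/2}\big(\mathbf 1\{\Sigma<0\}+\tfrac12\mathbf 1\{\Sigma=0\}\big)\Big]\sim\frac{\kappa}{\sqrt{2\pi N\sigma^2}}.$$
Here $\kappa=\Delta_0(\frac12+\sum_{l\ge1}e^{-l\Delta_0/2})$ in the lattice case, and $\kappa=\int_{-\infty}^0e^{t/2}dt$ otherwise. Therefore
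$$\mathbb Ep_e\sim(q-1)\kappa\,e^{-N(1-B)}/\sqrt{2\pi N\sigma^2}.$$

*Passing to $y_*$.* The improvement event does not depend on $y$. The likelihood ratio between the laws at $y_*$ and at $1$ lies within $\exp(\pm\sqrt\delta\sum_j\omega_j)$, and $\mathbb P(\sum_j\omega_j>N^2)\le e^{CN-N^2}$. So $\mathbb Ep_e$ has the same asymptotics at $y_*$. Combining this with (18) and (19), and restoring the scale $y_0$, proves the corollary. ∎

## III. Constructions of fixed degree

The constants in Theorem 1 do not depend on $q$. We can therefore keep the check degree as small as three and enlarge the field.

**Corollary 2.** *Fix finite source and reproduction alphabets, a source law and a finite distortion measure, with Shannon distortion-rate function $D(\cdot)$. Fix $R>0$ such that $D(R)$ exceeds the minimum possible distortion. There are $q_0,c,C>0$ such that, for each prime power $q\ge q_0$, some map from $F$ to the reproduction alphabet makes formula (4) valid for all $k\ge3$, with*
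$$0<D_{k,q}(R)-D(R)\le C\big(q^{-1}+q^{-ck}\big).$$

*Proof:* At such a rate, an optimal test channel is proportional to $\hat P(\hat x)e^{-\hat yd(s,\hat x)}$, where $\hat P$ is its output law and $0<\hat y<\infty$ [13, Ch. 9]. Map $F$ onto the support of $\hat P$ so that the image of the uniform law is within $O(1/q)$ of $\hat P$.

Then $\Lambda$ and $I$ are within $O(1/q)$ of their counterparts for $\hat P$, uniformly on compact sets. The latter $I$ is strictly increasing, so $y_0\to\hat y$. Hence (2) holds with one $K$ for all large $q$, and (1) gives $D(R)\le D_\infty(R)\le D(R)+C/q$. Finally, $N\ge3(\log q)/R\ge N_0$ for large $q$. Theorem 1 and (5) now apply. ∎

If the map reproduces $\hat P$ exactly, the term $q^{-1}$ is absent. This happens for the binary symmetric source when $q$ is a power of two.

## IV. Discussion

The threshold $N_0$ has not been computed, and it depends on the rate through $K$. In particular, Theorem 1 does not settle the binary ensembles of degrees $3$, $4$ and $6$ plotted in [1]. Some restriction is to be expected, since one-step solutions are predicted to be unstable at fixed degree and low rate [6]. The exact range of validity of (4) remains open. So does the case $k=2$, to which the proofs of Lemmas 2(b) and 3 do not extend. Finally, the results concern optimal encoding, and do not provide an efficient encoder that attains $D_{k,q}(R)$.
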